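# Two Sharp Thresholds for Geometric Programming in Uniformly Sampled Three-Way Tables with Known Two-Way Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing known marginal totals by upper bounds turns maximum likelihood estimation in a contingency table into a geometric program (GP). Wang, Lim, Kim and Hahn left open whether this relaxation preserves the estimates when all two-way marginals of a three-way table are known. A small example shows that it need not, so we ask for which sample sizes it does so on random data. We consider $n$ observations from the uniform distribution on an $r\times r\times r$ table, with $r\to\infty$. The answer is not monotone in $n$. Let $n_*=\kappa^{-1}r^2\log r$, where $\kappa=\frac13-\frac23\log\frac32$, and suppose that $n/n_*\to\alpha\in[0,\infty]$. With probability tending to one, the relaxation is exact if $\alpha<1/2$, fails if $1/2<\alpha<1$, and is exact again if $\alpha>1$. The proof combines entrywise estimates of the Lagrange multipliers with a fractional triangle decomposition theorem for sparse weighted graphs.

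*Keywords*: fractional triangle decomposition; geometric programming; known marginals; leave-one-out analysis; sharp threshold; sparse contingency table.

# 1 Introduction

Let $n_{ijk}$ be the cell counts of an $r\times r\times r$ contingency table with sample size $n$, and suppose that all three two-way marginal distributions are known to be uniform. A maximum likelihood estimate (MLE) of the cell probabilities solves

$$
\begin{array}{ll}
\text{maximize} & \prod_{i,j,k}p_{ijk}^{\,n_{ijk}}\\
\text{subject to} & p_{ij+}=p_{+jk}=p_{i+k}=r^{-2},\quad p_{ijk}\ge0,\quad\text{for all } i,j,k.
\end{array}\tag{1.1}
$$

If the marginal equations are weakened to "$\le r^{-2}$", the problem in the nonempty cells is a *geometric program* (GP). We call the relaxation *exact* when both problems give the same estimate in every nonempty cell.

Wang et al. (2015) introduced this relaxation and proved that it is exact for many patterns of known marginals. The pattern in (1.1) is the one three-way case they left open, as a conjecture for general marginals. Their main reason for preferring the GP to raking (Deming and Stephan 1940) is its behavior on sparse tables. It is therefore natural to ask whether the relaxation is exact for a *typical* sparse table, and how this depends on the sample size. We know of no earlier work on this question.

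In this paper, we answer it for uniform sampling. Up to factors $1+o(1)$ at the endpoints, the relaxation typically fails precisely when

$$\frac1{2\kappa}\,r^2\log r<n<\frac1\kappa\,r^2\log r,\qquad \kappa=\frac13-\frac23\log\frac32 .$$

The two constants are about $7.93$ and $15.87$. Collecting more data first destroys exactness and then restores it, and both changes occur while almost all cells are empty.

The lower threshold is a question about fractional triangle decompositions. For binomial random graphs on $r$ vertices, Mahabaduge and Simkin (2025) obtained such decompositions at density $r^{-4/11+o(1)}$. Joos and Smith (2026) reached $r^{-1/2+o(1)}$, and Tran (2026) found the threshold up to a constant factor. These results do not cover our case. The graph we must decompose is weighted by the slack of a global optimization problem, so its edges are neither independent nor explicitly known. We prove a theorem that reaches the same exponent $1/2$ for such weights, given rough pointwise bounds and a cut-norm estimate.

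Section 2 states the results on random tables, and Section 3 states the decomposition theorem. Section 4 discusses their scope. The main proofs are in the appendices.

# 2 Exactness under known two-way marginals

## 2.1 Slack and multipliers

Let $I,J,K$ be three disjoint classes of $r$ *vertices*, the levels of the three variables. A *line* is a set of $r$ cells with two coordinates fixed. We regard the lines as directed edges $ij$, $jk$ and $ki$, so that a cell $x=(i,j,k)$ is a directed triangle. The set $\mathcal E$ of lines has three *layers*, each of which we view as an $r\times r$ array. The $r$ lines leaving a vertex form its *out-star*, and the $r$ lines entering it form its *in-star*. The *slice* of a vertex consists of the $r^2$ cells having it as a coordinate.

Write $n_x$ and $n_e$ for the counts of a cell and of a line, and put $d=n/r^2$. Let $A$ be the line–cell incidence matrix. In the variables $w=r^2p$, the GP is

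$$\text{maximize }\sum_x n_x\log w_x\quad\text{subject to } Aw\le\mathbf 1,\ w\ge0. \tag{2.1}$$

By strict concavity, its solution is unique on the nonempty cells. Let $\hat w$ be the solution that vanishes elsewhere, and let $s=\mathbf 1-A\hat w$ be its *slack*. A *circulation* is a function on lines whose in-star and out-star sums agree at each vertex. Every vector $Af$ is a circulation, and so is $s$.

**Lemma 1.** *The relaxation is exact if and only if $s=Af$ for some $f\ge0$.*

*Proof.* If $s=Af$, then $\hat w+f$ has the required marginals, and its likelihood is at least that of $\hat w$. It is thus optimal for both problems, and uniqueness gives exactness. Conversely, if the relaxation is exact, subtracting $\hat w$ from a rescaled MLE gives $f$. □

The Karush–Kuhn–Tucker conditions provide *multipliers* $y\in\mathbb R^{\mathcal E}$ such that, with $Y=A^{\mathsf T}y$,

$$y\ge0,\qquad y_es_e=0,\qquad \hat w_x=\frac{n_x}{dY_x}\ \text{ for nonempty }x. \tag{2.2}$$

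If $y_e>0$, then $1=\sum_{x\in e}\hat w_x\le n_e/(dy_e)$. Also $\sum_ey_e=\sum_x\hat w_xY_x$. Hence

$$0\le y_e\le n_e/d,\qquad \sum_ey_e=r^2. \tag{2.3}$$

Exactness can fail already for $r=2$. Put four observations in each of the cells $111$ and $222$, and one in each other cell. Then (2.2) holds with $\hat w=4/7$ in these two cells and $3/7$ elsewhere, taking $y=2/3$ on the six lines through these two cells and $y=0$ on the rest. The slack is supported on a hexagon, which contains no triangle. By Lemma 1, the conjecture of Wang et al. (2015) is false as a statement about all data.

## 2.2 Large random tables

From now on the $n=n(r)\ge1$ observations are independent and uniform on the $r^3$ cells, $r\to\infty$, and

$$\frac{\kappa n}{r^2\log r}\longrightarrow\alpha\in[0,\infty]. \tag{2.4}$$

**Theorem 1.** *Under uniform sampling and (2.4), with probability tending to one, the GP relaxation of (1.1) is*

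*(i) exact, if $0\le\alpha<1/2$;*

*(ii) not exact, if $1/2<\alpha<1$;*

*(iii) exact, if $1<\alpha\le\infty$.*

*Proof.* See Appendix C. □

The next theorem describes the GP solution itself.

**Theorem 2.** *Under uniform sampling and (2.4), the following hold with probability tending to one.*

*(i) If $0<\alpha<1$, every choice of multipliers satisfies*

$$\max_e\Big|y_e-\Big(\frac{n_e}{d}-\frac23\Big)_+\Big|=o(1),$$

*and the GP estimates of the nonempty cell probabilities sum to $1-r^{-\alpha+o(1)}$.*

*(ii) If $\alpha>1$, then $s=0$.*

*Proof.* See Appendix A. □

**Remarks:**

1. Each cell lies on three lines, so a typical multiplier is close to $1/3$. A line whose count is below $2d/3$ would need a negative multiplier to be filled. Such lines have density $r^{-\alpha+o(1)}$. A nonzero slack needs a directed cycle, and cycles appear at density $r^{-1}$. Completing the slack needs a triangle on each of its edges, which requires density about $r^{-1/2}$. This explains why the two thresholds differ by a factor of two.

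2. The two exact regimes are different in kind. For $\alpha>1$, the MLE gives no probability to empty cells. For $0<\alpha<1/2$, it gives them total probability $r^{-\alpha+o(1)}$. Positive slack is therefore no evidence of failure. A conclusive test is the linear feasibility problem in Lemma 1.

3. The proof of Theorem 2 compares the solution with those obtained by deleting a slice or a line. This adapts the leave-one-out method used, for example, by Chen et al. (2019). Tran (2026) uses a related replacement argument for matrix scaling.

# 3 Completing a quasirandom slack

For an array $a$ on one layer, define the cut norm $\|a\|_\square$ as the maximum of $r^{-2}\sum_{i,j}a_{ij}\sigma_i\sigma'_j$ over sign vectors $\sigma,\sigma'$. For arrays $a,b,c$ on the three layers, let $\Lambda(a,b,c)$ be the average over cells of the product of their values on the three lines of the cell. The notation $\|\cdot\|$ means the Euclidean norm of a vector and the operator norm of a matrix. Constants are subtracted from matrices entrywise.

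Let $G\subseteq\Gamma\subseteq\mathcal E$, with nominal densities $0<q_G\le q_\Gamma=q\le1$, and put $\nu=\mathbf 1_\Gamma/q$. For $H\in\{G,\Gamma\}$ and a vertex $v$, let $M_v^H$ be the adjacency matrix of $H$ between the out-neighbors and the in-neighbors of $v$ in $\Gamma$. We call $(G,\Gamma)$ *$\lambda$-regular* if the following hold for both choices of $H$.

**Q1.** Every star contains $(1\pm\lambda)rq_H$ lines of $H$. Every line contains $(1\pm\lambda)rq_H^2$ cells whose other two lines are in $H$.

**Q2.** $\|M_v^H-q_H\|\le\lambda rq^2$ for every $v$, and each layer of $\mathbf 1_\Gamma-q$ has operator norm at most $\lambda rq$.

**Q3.** If $a,b,c$ are arrays on the three layers, in any order, with $|a|,|b|,|c|\le\nu$, then $|\Lambda(a,b,c)|\le4(\|a\|_\square+\lambda)^{1/4}$.

**Theorem 3.** *Fix $\varepsilon>0$ and put $\lambda=r^{-\varepsilon}$. Let $(G,\Gamma)$ be $\lambda$-regular with $q_G\ge r^{-o(1)}q$. Let $s$ be any circulation satisfying*

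$$r^{-o(1)}\mathbf 1_G\le s\le\mathbf 1_\Gamma,$$

*and suppose there is a number $\mu$ such that $\|s-\mu\|_\square\le\lambda q$ on each layer. Then, for large $r$, $s=Af$ for some $f\ge0$.*

*Proof.* See Appendix B. □

The last step of that proof spreads the error on each edge over its triangles, an idea of Mahabaduge and Simkin (2025) developed by Joos and Smith (2026). We analyze it through the spectra of vertex links, in the manner of Garland (1973). Condition Q3 is a sparse counting lemma of the type in Conlon et al. (2014). We need polynomial error terms, so Appendix C proves it by combining the splitting idea of Conlon and Gowers (2016) with the densification method of Conlon et al. (2015).

# 4 Discussion

For uniformly sampled tables, the conjecture of Wang et al. (2015) holds with high probability outside a window of sample sizes whose endpoints have ratio two, and it fails with high probability inside that window. In particular, experiments on large uniform tables with a bounded number of observations per line, or with at least one observation per cell on average, would almost never reveal a counterexample.

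We have not treated the boundary values $\alpha=1/2$ and $\alpha=1$, nonuniform distributions, or tables of higher dimension. The results are asymptotic, and we make no claim about the location of the window for moderate $r$.

# Appendix A: Proof of Theorem 2

**Conventions.** A statement holds *with overwhelming probability* (w.o.p.) if, for any prescribed $D$, it fails with probability $O((n+r)^{-D})$. Constants and $o(1)$ terms may depend on $D$. They are deterministic and uniform over lines, stars, slices and choices of multipliers.

We may verify such statements about the counts in the *Poisson model*, where the $n_x$ are independent Poisson variables with mean $d/r$. Indeed, conditioning on the total being $n$ multiplies failure probabilities by $O(\sqrt n)$. In this model the line counts in one layer are independent.

Besides the inequalities of Chernoff and Bernstein, we use the following bound (Bandeira and van Handel 2016, Section 3.4, with symmetrization and dilation). Let $Z$ have at most $r$ rows and columns, with independent centered entries bounded by $b$. If the variances in each row and column sum to at most $\sigma^2$, then for an absolute constant $C$ and all $t\ge0$,

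$$P(\|Z\|>C\sigma+t)\le2r\exp\{-t^2/(Cb^2)\}. \tag{A.1}$$

Put $L(\theta)=\{e:n_e\le\theta d\}$ and $q(\theta)=P\{\mathrm{Poisson}(d)\le\theta d\}$. For fixed $0<\theta<1$ and $d\to\infty$,

$$q(\theta)=e^{-(\psi(\theta)+o(1))d},\qquad\psi(\theta)=1-\theta+\theta\log\theta .$$

The function $\psi$ is continuous and strictly decreasing on $(0,1)$, and $\psi(2/3)=\kappa$.

Let $B=L(0.9)$. A line is *clean* if none of its observations lies on a different line belonging to $B$. For a function $u$ on vertices, put $(\nabla u)_{vv'}=u(v)-u(v')$, so that $A^{\mathsf T}\nabla u=0$. Finally, let $\zeta=r^{-1}AA^{\mathsf T}y$. Thus $\zeta_e$ is the average of $Y$ over all cells of $e$.

Throughout this appendix $\alpha>0$, so $d\ge c\log(n+r)$ for some $c>0$.

## A.1 The counts

**Lemma 2.** *The following hold w.o.p.*

*(a) All $n_e\le Md$ for a constant $M$, and $\sum|n_e/d-1|=o(r)$ over each star.*

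*(b) The matrix $N_v$ of counts in the slice of $v$ satisfies $\|N_v-d/r\|=o(d)$ for every $v$.*

*(c) Suppose we are given $\epsilon_r\to0$ and, for each line or slice $X$, a subset $Z_X\subseteq X$ determined by the counts outside $X$. Then every $Z_X$ of size at most $\epsilon_r|X|$ contains $o(d|X|/r)$ observations.*

*(d) On each line, only $o(d)$ observations lie on a different line belonging to $B$.*

*Proof.* (a) The first claim is a Chernoff bound. A line has $|n_e/d-1|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/3}$. By independence, w.o.p. at most $r/\log r$ lines of each star do so. This gives the second claim.

(b) W.o.p. all $|n_x-d/r|\le b$, where $b$ is a large constant if $d\le\sqrt r$, and $b=d^{2/3}$ otherwise. Truncation at $b$ changes the means by $o(d/r)$. Now (A.1) bounds the recentered matrix by $O(\sqrt d+b\sqrt{\log(n+r)})=o(d)$.

(c) Put $m=d|X|/r\ge d$ and condition on the counts outside $X$. The probability of at least $\theta m$ observations in $Z_X$ is at most $(e\epsilon_r/\theta)^{\theta m}$. For $\theta=\{\log(1/\epsilon_r)\}^{-1/2}$, this is eventually smaller than $e^{-Cd}$ for every fixed $C$.

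(d) Consider the cells of $e$ that lie on another line with at most $0.9d$ observations outside $e$. Either that line has count at most $0.95d$, or the cell has count at least $0.05d$. By (a), there are $o(r)$ such cells. Apply (c). □

By (a) and (2.3), $0\le Y\le3M$, and $B$ contains $o(r)$ lines of each star. For $\delta\in\mathbb R^{\mathcal E}$, we will use the identity

$$Q(\delta):=\sum_xn_x(A^{\mathsf T}\delta)_x^2=\sum_en_e\delta_e^2+2\sum_v\delta_{\mathrm{out}(v)}^{\mathsf T}N_v\,\delta_{\mathrm{in}(v)}. \tag{A.2}$$

## A.2 Deleting a line or a slice

Let $X$ be a line or a slice. Primes will denote the quantities in (2.2), and the corresponding $\zeta$, after the counts in $X$ are set to zero. We keep the same $d$ and choose $y'$ as a function of the remaining counts. Again $0\le y'\le M$.

**Lemma 3.** *When Lemma 2(a), (b) and (d) hold, there is a vector $\xi$ with $\|\xi\|^2=O(|X|/r)$ such that $\zeta_e-\zeta'_e=\xi_e+o(1)$ for all $e\notin B$.*

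*Proof.* Complementary slackness gives $\langle y-y',s-s'\rangle\le0$, that is, $\langle Y-Y',\hat w-\hat w'\rangle\ge0$. By (2.2),

$$\sum_{x\notin X,\ n_x>0}n_x\frac{(Y_x-Y'_x)^2}{Y_xY'_x}\le d\sum_{x\in X}\hat w_xY_x=\sum_{x\in X}n_x .$$

Since $Y$ and $Y'$ are bounded, $Q(y-y')=O(d|X|/r)$.

Choose $u$ to minimize $\sum_{e\notin B}(y-y'-\nabla u)_e^2$. Write $y-y'-\nabla u=\delta+\beta$, where $\delta$ vanishes on $B$ and $\beta$ vanishes off $B$. The normal equations say that $\delta$ is a circulation. Replacing $N_v$ by the constant matrix $d/r$ therefore makes each cross term in (A.2) nonnegative. By Lemma 2(b),

$$Q(\delta)\ge(0.9-o(1))\,d\,\|\delta\|^2 .$$

By Lemma 2(d), cells on lines of $B$ contribute only $o(d)\|\delta\|^2$ to $Q(\delta)$. On all other cells, $A^{\mathsf T}\delta=Y-Y'$. Hence $\|\delta\|^2=O(|X|/r)=O(r)$.

It follows that $\nabla u=O(1)$ on at least two thirds of every star. Any two vertices of one class have a common out-neighbor along such lines, and such lines also join consecutive classes. Thus $\nabla u=O(1)$ everywhere, and $\beta$ is bounded.

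The operator $r^{-1}AA^{\mathsf T}$ has norm $3$, and it adds two star averages to each coordinate. Applied to $\beta$, it gives $o(1)$ off $B$. Take $\xi=r^{-1}AA^{\mathsf T}\delta$. □

The *outer lines* of a cell $x\in X$ are the lines through $x$ that are not contained in $X$. Different cells of $X$ have different outer lines.

**Lemma 4.** *Let $X$ range over all slices, or over all lines. Suppose that w.o.p. $\zeta=1+o(1)$ on the outer lines of all but $o(|X|)$ cells of each $X$. Then w.o.p. the same holds for all but $o(d|X|/r)$ observations in each $X$.*

*Proof.* By Lemma 3, the hypothesis also holds for $\zeta'$. The exceptional cells for $\zeta'$ are determined by the counts outside $X$, so by Lemma 2(c) they contain $o(d|X|/r)$ observations. By Lemma 2(d), the same bound holds for observations with an outer line in $B$.

By Lemma 2(b), the vector of counts in $X$ has Euclidean norm $o(d\sqrt{|X|/r})$. By Cauchy–Schwarz, the sum of $|\xi|$ over the outer lines of all observations in $X$ is $o(d|X|/r)$. Lemma 3 now transfers the conclusion from $\zeta'$ back to $\zeta$. □

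**Lemma 5.** *W.o.p. there is a function $u$ on vertices such that, with $g=\nabla u$, every line satisfies*

$$y_e=\zeta_e-\tfrac23+g_e+o(1),\qquad \zeta_e\ge n_e/d-o(1). \tag{A.3}$$

*Moreover,*

$$s_e=1-\frac{n_e}{d\zeta_e}+o(1) \tag{A.4}$$

*for clean lines with $\zeta_e\ge1/2$, and for lines with $y_e$ at least any fixed positive constant.*

*Proof.* We pass from the whole table to slices, and then to lines.

1. *The whole table.* By (2.2), (2.3) and $\sum_x\hat w_x\le r^2$,
$$\sum_{n_x>0}n_x\frac{(Y_x-1)^2}{Y_x}\le\sum_ey_e(n_e-d)=o(n).$$
Thus $Q(y-1/3)=o(n)$. By (A.2) and Lemma 2(a), (b), replacing every $n_x$ by $d/r$ changes this quantity by $o(n)$. Hence $(Y-1)^2$ has average $o(1)$ over all cells, and $(\zeta-1)^2$ has average $o(1)$ over all lines.

2. *Slices.* Consider the slice $X$ of $i\in I$. By step 1 and Lemma 4, $\zeta_{jk}=1+o(1)$ for all but $o(dr)$ of its observations. Put
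$$a_j=y_{ij}-\frac1r\sum_{i'}y_{i'j},\qquad b_k=y_{ki}-\frac1r\sum_{i'}y_{ki'},$$
so that $Y_{ijk}-\zeta_{jk}=a_j+b_k$. Complementary slackness gives $s_{ij}a_j\le0$ and $s_{ki}b_k\le0$. Since $\sum_{x\in e}(n_x-d\hat w_x)=n_e-d+ds_e$,
$$\sum_{x\in X,\ n_x>0}n_x\frac{(Y_x-1)(Y_x-\zeta_{jk})}{Y_x}=\sum_{x\in X}(n_x-d\hat w_x)(a_j+b_k)\le o(dr).$$
The fraction is always at least $-1-3M$. When $\zeta_{jk}=1+o(1)$, it is at least $(Y_x-\zeta_{jk})^2/(6M)-o(1)$. To see this, distinguish whether or not $|Y_x-\zeta_{jk}|\ge2|\zeta_{jk}-1|$. Therefore $\sum_{x\in X}n_x(a_j+b_k)^2=o(dr)$.

   Expanding the square and using Lemma 2(a), (b) again, we may replace $n_x$ by $d/r$. Together with step 1, this shows that $(Y-1)^2$ has average $o(1)$ over every slice. Consequently $(\zeta-1)^2$ has average $o(1)$ over every star.

3. *Lines.* The array $Y$ has no three-way interaction. Each entry is thus the sum of its three line averages, minus its three slice averages, plus the overall average. This gives
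$$Y_{ijk}=\zeta_{ij}+\zeta_{jk}+\zeta_{ki}-2+o(1). \tag{A.5}$$
By step 2 and Lemma 4, $Y_x=\zeta_e+o(1)$ for all but $o(d)$ observations on each line $e$. The relation $\sum_{x\in e,\,n_x>0}n_x/(dY_x)=1-s_e\le1$ now yields $\zeta_e\ge n_e/d-o(1)$.

   It also yields (A.4) whenever $\zeta_e$ and the values $Y_x$ on the nonempty cells of $e$ are bounded away from zero. This is so if $y_e$ is bounded away from zero. If $e$ is clean and $\zeta_e\ge1/2$, then (A.5) gives $Y_x\ge0.5+1.8-2-o(1)$ on those cells.

4. *The function $u$.* Let $m(v)$ be the average of $y$ over the out-star of $v$, and let $\bar y_{JK}$ be its average over the layer $JK$. Since the slice of $i$ has average $1+o(1)$,
$$y_{ij}=\zeta_{ij}-\tfrac23+m(i)-m(j)+(\bar y_{JK}-\tfrac13)+o(1),$$
and likewise in the other layers. The three bracketed constants sum to zero by (2.3). They can be absorbed by adding a constant to $m$ on each class, which defines $u$. □

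## A.3 The case $\alpha>1$

If the nonnegative circulation $s$ is not zero, its support contains a directed cycle, say of length $\ell$. On this cycle $y=0$, and $g$ sums to zero. By (A.3), its lines contain at most $(2/3+o(1))d\ell$ observations.

Each line of a cycle shares cells only with the two adjacent lines, so their union has at least $\ell(r-2)$ cells. By the binomial Chernoff bound, a given cycle has so few observations with probability at most $e^{-(\kappa-o(1))d\ell}\le r^{-(1+\epsilon)\ell}$, for some $\epsilon>0$. There are at most $r^\ell$ cycles of length $\ell$. Summing over $\ell\ge3$ proves Theorem 2(ii).

## A.4 The case $0<\alpha<1$

**Lemma 6.** *There is $\epsilon>0$ with the following property for any deterministic $\theta\le0.9$. Let $W$ be the set of lines of $L(\theta)$ in a star, or the set of those among them that form a triangle with a given line and a further line of $L(\theta)$. W.o.p. every such $W$ has at most $r^{-\epsilon}|W|+2\log^2r$ unclean lines.*

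*Proof.* Since $q(0.9)$ is polynomially small, we can choose $\epsilon$ so that w.o.p. each star has at most $r^{1-2\epsilon}$ lines of $B$. By symmetry, let $W$ lie in the out-star of $j\in J$, and let the given line be $i_0j$. In the first case, choose $i_0$ arbitrarily.

Reveal the slice of $i_0$ and the line counts of the layer $JK$, which determine $W$. Then reveal all cells off the lines of $W$. At most $d|W|$ observations remain. Their first coordinates are independent and uniform on $I\setminus\{i_0\}$.

Let $B'$ consist of the lines in the other two layers with at most $0.9d$ revealed observations. It contains all lines of $B$ in these layers, and each of its other members receives a remaining observation. Since $W\subseteq B$, w.o.p. each star has at most $(1+d)r^{1-2\epsilon}$ lines of $B'$.

This last condition depends only on the revealed data. When it holds, each remaining observation lands on $B'$ with probability $O(dr^{-2\epsilon})$. By Chernoff's bound, w.o.p. at most $r^{-\epsilon}|W|+\log^2r$ of them do so. The revealed observations on $W$ all lie on $i_0j$, so there are at most $\log^2r$ of them. □

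**Lemma 7.** *W.o.p. $\max_e|g_e|=o(1)$.*

*Proof.* Fix $0<\eta<0.1$. For $m=1,2$, put $L_m=L(2/3+m\eta)$ and $q_m=q(2/3+m\eta)$. Then $q_1=o(q_2)$ and $rq_1\ge r^{1-\alpha-o(1)}$. By Chernoff's bound and Lemma 6, w.o.p. every star has at most $2rq_1$ lines of $L_1$ and at least $(1-o(1))rq_2$ clean lines of $L_2$. By (A.1), w.o.p. each layer of $\mathbf 1_{L_2}-q_2$ has norm $O(\sqrt{rq_2})$.

Let $S_t=\{v:u(v)\ge t\}$. A line leaving $S_t$ has $g_e>0$. If it has positive slack, then $y_e=0$, and (A.3) puts it in $L_1$. So the total slack leaving $S_t$ is at most $2rq_1|S_t|$.

A clean line of $L_2$ entering $S_t$ from outside $S_{t-3\eta}$ has $\zeta_e\ge2/3+3\eta-o(1)$, because $y_e\ge0$. By (A.4), its slack is at least $\eta$. Since $s$ is a circulation, there are only $o(rq_2|S_t|)$ such lines.

Let $U$ be the part of $S_t$ in one class, and suppose $|U|\ge|S_t|/4>0$. Let $U'$ be the part of $S_{t-3\eta}$ in the preceding class. Counting lines of $L_2$ from $U'$ to $U$ gives

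$$(1-o(1))rq_2|U|\le q_2|U||U'|+O\big(\sqrt{rq_2|U||U'|}\big).$$

Hence $|U'|\ge\min\{0.9r,\ r^{(1-\alpha)/2}|U|\}$.

Start at $t=\max u$, taking the largest part each time. After a number of steps depending only on $\alpha$, some part has at least $0.9r$ vertices. Two further steps give this for all three classes. Thus 90% of the vertices have $u\ge\max u-C_\alpha\eta$. Reversing all directions and replacing $u$ by $-u$ shows that 90% have $u\le\min u+C_\alpha\eta$. So $|g|\le2C_\alpha\eta$ w.o.p., and $\eta$ was arbitrary. □

By Lemma 7 and (A.3), $y_e\ge(n_e/d-2/3)_+-o(1)$. If $y_e$ is at least a fixed positive constant, then $s_e=0$, and (A.4) gives $y_e=n_e/d-2/3+o(1)$. This proves the first claim of Theorem 2(i).

We also have $\zeta_e\ge2/3-o(1)$ for every line, so $s_e\ge1-3n_e/(2d)-o(1)$ for clean lines. Choose a deterministic $\eta=\eta_r\to0$, with $\eta\ge d^{-1/2}$, so slowly that these error terms are $o(\eta)$. Define

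$$\Gamma=L(\tfrac23+\eta),\qquad G_0=L(\tfrac23-\eta),\qquad G=\{e\in G_0:e\text{ is clean}\}.$$

Then w.o.p.

$$\eta\mathbf 1_G\le s\le\mathbf 1_\Gamma,\qquad dy_e\ge1\ \text{ for }e\notin\Gamma. \tag{A.6}$$

Here $\eta=r^{-o(1)}$, and both $q=q(2/3+\eta)$ and $q_G=q(2/3-\eta)$ equal $r^{-\alpha+o(1)}$. By Chernoff's bound and Lemma 6, both $|G|$ and $|\Gamma|$ are $r^{2-\alpha+o(1)}$. The unassigned probability is therefore $\sum_es_e/(3r^2)=r^{-\alpha+o(1)}$. □

# Appendix B: Proof of Theorem 3

Averaging $s$ over a layer shows that $r^{-o(1)}q\le\mu\le2q$. We construct $f$ in three steps.

**Step 1: an approximate decomposition.** Put

$$f_0(i,j,k)=\frac{s_{ij}s_{jk}s_{ki}}{r\mu^2},\qquad \gamma_{ij}=\frac1{r\mu^2}\sum_ks_{jk}s_{ki},$$

and define $\gamma$ similarly on the other layers. Then $(Af_0)_e=s_e\gamma_e$, and $\gamma_e\le r^{o(1)}$ by Q1.

The array $a=(s-\mu\nu)/q$ satisfies $|a|\le2\nu$ and, by Q2, $\|a\|_\square\le3\lambda$ on each layer. We have

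$$\frac{\mu^2}{q^2}\Big(\gamma_{ij}-\frac1r\sum_k\nu_{jk}\nu_{ki}\Big)=\frac1r\sum_k\Big(a_{jk}\frac{s_{ki}}q+\frac\mu q\nu_{jk}a_{ki}\Big).$$

Multiply by $\nu_{ij}$ times the sign of the left side, average over $ij$, and apply Q3 and Q1. Doing this for each layer gives

$$\sum_{e\in\Gamma}|\gamma_e-1|\le r^{o(1)}\lambda^{1/4}r^2q.$$

Let $f_1(i,j,k)=f_0(i,j,k)/\max\{1,\gamma_{ij},\gamma_{jk},\gamma_{ki}\}$ and $\rho^0=s-Af_1$. Then $\rho^0$ is a circulation with $0\le\rho^0\le\mathbf 1_\Gamma$. Since $\sum_x(f_0-f_1)(x)\le\sum_es_e(\gamma_e-1)_+$, we have $\|\rho^0\|_1\le4\sum_es_e|\gamma_e-1|$.

Now replace $\varepsilon$ by $\varepsilon/5$, which preserves all hypotheses. With the new $\lambda$,

$$\|\rho^0\|_1\le\lambda r^2q,\qquad f_1\ge\frac{r^{-o(1)}}{rq^2}\ \text{ on all triangles of }G. \tag{B.1}$$

**Step 2: covering the remainder with a small excess.** Set

$$R=\lceil5/\varepsilon\rceil,\qquad\tau=\lambda^{1/(20R+20)},\qquad\beta_t=\tau^{2(R+1-t)}\quad(0\le t\le R).$$

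Thus $\beta_0=\lambda^{0.1}$ and $\beta_R=\tau^2$. We shall find $f_2\ge0$ such that

$$Af_2=\rho^0+z,\qquad 0\le z\le3R\tau\mathbf 1_G. \tag{B.2}$$

We use one consequence of Q2. Let $W$ be a set of at most $\sigma rq$ lines of $\Gamma$ in one star of a vertex $v$. A line of $\Gamma$ in the other star of $v$ is *blocked* by $W$ if it forms triangles of $\Gamma$ with more than $2\sigma rq^2$ members of $W$. Applying $M_v^\Gamma-q$, or its transpose, to $\mathbf 1_W$ shows that

$$\#\{\text{lines blocked by }W\}\le(\lambda/\sigma)^2|W|. \tag{B.3}$$

We build $f_2$ in $2R$ rounds. Write $\rho$ for the part of $\rho^0$ not yet covered. It only decreases.

*The first $R$ rounds make all star sums small.* At the start of round $t=0,\dots,R-1$, let $V_t$ be the set of vertices having a star on which $\rho$ sums to more than $\beta_trq$. Define $V_R$ in the same way after these rounds. These sets decrease, and $|V_0|\le\lambda^{0.9}r$ by (B.1).

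In round $t$, put nonnegative weights on triangles $v\to a\to b\to v$ with $v\in V_t$, $a,b\notin V_t$ and $ab\in G$. Each weight is subtracted from $\rho_{va}$ and $\rho_{bv}$, and is recorded as *load* on $ab$. Maximize the total weight, subject to $\rho\ge0$ and to load at most $\tau$ on each line in this round. At every vertex of $V_t$, the two star sums of $\rho$ remain equal.

Call a line *full* if its load is $\tau$, and let $W_a$ be the set of full lines leaving $a\notin V_t$. The load leaving $a$ is subtracted from $\rho$ on the in-star of $a$. Hence $|W_a|\le\sigma rq$, where $\sigma=\beta_t/\tau$. Also $\sum_a|W_a|\le2rq|V_t|/\tau$. By (B.3), the sets $W_a$ together block at most $2\lambda^{1.7}rq|V_t|$ lines.

Write $\beta=\beta_{t+1}=\sigma/\tau$. Suppose that $v\in V_{t+1}$ has at most $\beta rq/2$ neighbors in $V_t$, in the graph $\Gamma$. Let $U^+$ and $U^-$ be its out-neighbors and in-neighbors outside $V_t$ along lines where $\rho$ is still positive. Each set has at least $\beta rq/2$ elements. By maximality, every line of $G$ from $U^+$ to $U^-$ is full.

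By Q2, the number of $a\in U^+$ with fewer than $q_G|U^-|/2$ such lines is at most

$$\frac{4\lambda^2r^2q^4}{q_G^2|U^-|}=o(\beta rq).$$

For every other $a\in U^+$, the line $va$ is blocked by $W_a$, because $\beta rqq_G/4>2\sigma rq^2$. So at least $\beta rq/4$ blocked lines leave $v$. There are thus at most $8\lambda^{1.6}|V_t|$ such vertices $v$.

By Q2, $V_t$ spans at most $q|V_t|^2+3\lambda rq|V_t|\le4\lambda^{0.9}rq|V_t|$ lines of $\Gamma$. So at most $16\lambda^{0.8}|V_t|$ of its vertices have more than $\beta rq/2$ neighbors in $V_t$. Altogether $|V_{t+1}|\le\lambda^{1/2}|V_t|$. Since $\lambda^{R/2}\le r^{-5/2}$, the set $V_R$ is empty.

*The next $R$ rounds cover the rest.* All star sums of $\rho$ are now at most $\tau^2rq$. In each round, put nonnegative weights on pairs $(e,x)$, where $x$ is a cell of $e$ whose other two lines are in $G$. The weight is subtracted from $\rho_e$. It is recorded as *forward load* on the line following $e$ in the triangle $x$, and as *backward load* on the line preceding $e$. Maximize the total weight, subject to $\rho\ge0$ and to load at most $\tau$ of each kind on each line in this round.

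An out-star has at most $\tau rq$ lines with full forward load, and an in-star has at most $\tau rq$ lines with full backward load. If $\rho$ had $m$ nonzero entries before the round, there are at most $2m/\tau$ full loads in all.

If $\rho_e$ stays positive, each of its at least $rq_G^2/2$ available cells meets a full load of the relevant kind. So $e$ is blocked at its head or at its tail, with $\sigma=\tau$. By (B.3), at most $2\lambda^2\tau^{-3}m\le\lambda^{1/2}m$ entries stay positive. After $R$ rounds $\rho=0$. Let $f_2$ be the sum of all weights and $z$ the sum of all loads. This proves (B.2).

**Step 3: removing the excess.** The vector $z=Af_2-\rho^0$ is a circulation supported on $G$. Let $t_e=(1\pm\lambda)rq_G^2$ be the number of triangles of $G$ containing $e\in G$.

Given any signed circulation $h$ supported on $G$, a *sweep* of the layer $IJ$ gives each triangle $(i,j,k)$ of $G$ the weight $h_{ij}/t_{ij}$ and subtracts the resulting marginals from $h$. The result $h'$ is a circulation supported on $G$. It vanishes on $IJ$, and $\|h'\|_\infty\le3\|h\|_\infty$.

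Fix $j$, and let $a$ and $b$ be the restrictions of $h$ to the lines of $G$ entering and leaving $j$. By Q1 and Q2, the sweep subtracts from $b$ the constant vector with entries $(\sum_ia_i)/(rq_G)$, plus a vector of norm at most $r^{o(1)}\lambda\|a\|$. Since $\sum_ia_i=\sum_kb_k$, the constant vector has norm at most $2\|b\|$. Combining these bounds over $j$, in Euclidean norms,

$$\|h'_{JK}\|_2\le3\|h_{JK}\|_2+r^{o(1)}\lambda\|h_{IJ}\|_2 .$$

The same holds with $KI$ in place of $JK$.

Sweep the three layers in turn. Each layer is set to zero once, and by this inequality it remains of norm at most $r^{o(1)}\lambda\|h\|_2$ for the rest of the cycle. One cycle therefore multiplies the Euclidean norm by at most $\lambda^{1/2}$.

Starting from $z$, the residual after $m$ cycles has maximum norm at most $\min\{27^m,2r\lambda^{m/2}\}\|z\|_\infty$. The sum of these bounds over $m$ is $O_\varepsilon(\|z\|_\infty)$. Adding the weights of all sweeps gives a signed $f_3$, supported on triangles of $G$, with

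$$Af_3=z,\qquad\|f_3\|_\infty=O_\varepsilon\big(\tau/(rq_G^2)\big).$$

As $\tau$ is a fixed negative power of $r$, (B.1) gives $|f_3|\le f_1$ for large $r$. Then $f=f_1+f_2-f_3$ is nonnegative, and $Af=s$. □

# Appendix C: Proof of Theorem 1

**Proof of (iii).** This follows from Theorem 2(ii) and Lemma 1.

**Proof of (ii).** Take $\Gamma$ as in (A.6). The three lines through a cell cover $3r-2$ cells. By the binomial Chernoff bound, they all belong to $\Gamma$ with probability at most $r^{-3\alpha+o(1)}$. So, with probability tending to one, $\Gamma$ has at most $r^{3-3\alpha+o(1)}$ triangles.

If $s=Af$ with $f\ge0$, then $f\le1$ and $f$ is supported on these triangles. This gives $\sum_es_e\le r^{3-3\alpha+o(1)}$. But $\sum_es_e=r^{2-\alpha+o(1)}$, which is larger when $\alpha>1/2$. By Lemma 1, the relaxation is not exact.

**Proof of (i).** If $\alpha>0$, take $\Gamma,G_0,G,q,q_G$ as at the end of Appendix A. If $\alpha=0$, take $\Gamma=\mathcal E$ and $q=1$, and let $G=G_0$ be the set of empty lines, with $q_G=e^{-d}=r^{-o(1)}$. Then (A.6) holds trivially with $\eta=1$.

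In both cases $d=O(\log r)$, w.o.p. all $n_e\le\log^2r$, and $rq_G^2\ge r^{1-2\alpha-o(1)}$. We check the remaining hypotheses of Theorem 3 for $\lambda=r^{-\varepsilon}$, with $\varepsilon>0$ small enough in terms of $\alpha$.

*Conditions Q1 and Q2.* Work in the Poisson model, first with $H\in\{G_0,\Gamma\}$ and $q_{G_0}=q_G$. Omitting one cell from a line count multiplies the probability of membership in $H$ by a factor between $1$ and $e^{d/r}$. For fixed $ij$, the events $\{jk,ki\in H\}$ therefore have probability $(1+O(d/r))q_H^2$. They are independent over $k$, since they concern different slices. Chernoff's bound gives Q1, and (A.1) gives the layer estimate in Q2.

For $M_i^H$, condition on the slice of $i$, which determines the row and column sets. If membership of $jk$ in $H$ is decided without the cell $(i,j,k)$, the entries are independent with mean $(1+O(d/r))q_H$. This alters at most $\log^2r$ entries in any row or column. By (A.1),

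$$\|M_i^H-q_H\|=O\big(\sqrt{rq^2}+\log^2r\big).$$

It remains to pass from $G_0$ to $G$ when $\alpha>0$. Apply Lemma 6 to $\Gamma$. For some $\epsilon'>0$, deleting the unclean lines changes the star counts by at most $r^{-\epsilon'}rq$, and the cell counts in Q1 by at most $r^{-\epsilon'}rq^2$. It changes each $M_v^{G_0}$ by a matrix whose absolute row and column sums, and hence whose norm, are at most $r^{-\epsilon'}rq^2$. So Q1 and Q2 hold w.o.p.

*Condition Q3.* By symmetry, let $a,b,c$ live on $IJ,JK,KI$. Write $\operatorname{av}$ for an average over indices, and put

$$F_{ki}=\operatorname{av}_j a_{ij}b_{jk},\qquad F^*_{jk}=\operatorname{av}_i F_{ki}a_{ij}.$$

By Q1, $|F|\le2$ and $|F^*|\le4$. We claim that w.o.p., simultaneously for all $|a|,|b|\le\nu$,

$$\big|\operatorname{av}[(\nu-1)F^2]\big|\le\lambda,\qquad\big|\operatorname{av}[(\nu-1)(F^*)^2]\big|\le\lambda. \tag{C.1}$$

Split each class into $m=\lceil\lambda^{-3}\rceil$ fixed blocks of nearly equal size. Restrict each average in the definitions of $F$ and $F^*$ to one block, and call the results *block terms*. Both $F^2$ and $(F^*)^2$ are convex combinations of products of two block terms. Since $rq^2/m$ is at least a positive power of $r$, Chernoff's bound shows that w.o.p. all block terms are bounded by $4$.

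Each product involves at most six restrictions of $a$ or $b$ to the lines meeting one block. Each restriction is supported on at most $4r^2q/m$ lines of $\Gamma$. Treat these restrictions as separate variables. By multilinearity, it suffices to consider those with entries $\pm\nu$.

Every resulting product belongs to a deterministic family $\Phi$: the products of this form that are bounded by $16$ and are built from arrays with at most $4r^2q/m$ nonzero entries, each equal to $\pm1/q$. We have $\log|\Phi|=O(\lambda^3r^2q\log r)$. For fixed $\phi\in\Phi$, independence within a layer and Bernstein's inequality give

$$P\big\{|\operatorname{av}[(\nu-1)\phi]|>\lambda\big\}\le2\exp(-\lambda^2r^2q/C).$$

A union bound proves (C.1).

By Cauchy–Schwarz and (C.1),

$$\Lambda(a,b,c)^2\le2\operatorname{av}[\nu F^2]\le2\{\Lambda(a,b,F)+\lambda\},$$

$$\Lambda(a,b,F)^2\le2\operatorname{av}[\nu(F^*)^2]\le2\{\Lambda(a,F^*,F)+\lambda\}\le16\|a\|_\square+2\lambda .$$

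The last inequality follows by fixing $k$ and using $|F|\le2$ and $|F^*|\le4$. These two bounds imply Q3.

*The cut norm of the slack.* Return to the multinomial model. By symmetry, $\mu=\mathrm E\,s_e$ does not depend on $e$. We obtain concentration of $s$ from concentration of the optimal value of a perturbed program.

Put $t=(rq^2)^{-1/4}\le1$. Let $\phi$ be a product of two sign vectors on one layer, and zero on the other layers. Define

$$V(\phi)=\max\Big\{\sum_xn_x\log w_x+t\langle\phi,\mathbf 1-Aw\rangle\Big\},$$

where $w\ge0$ is supported on the nonempty cells and $Aw\le\mathbf 1$. Put $\Delta_\phi=V(\phi)-V(0)$. We always have

$$t\langle\phi,s\rangle\le\Delta_\phi\le t\langle\phi,s\rangle+r^2. \tag{C.2}$$

For a feasible $w$ with slack $\tilde s$, (2.2) and the strong concavity of the logarithm on $(0,1]$ give

$$\sum_{n_x>0}n_x\log(w_x/\hat w_x)\le-d\langle y,\tilde s\rangle-\tfrac12\|w-\hat w\|^2 .$$

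Suppose that (A.6) holds, that $|\Gamma|\le6r^2q$, and that all $n_e\le\log^2r$. Off $\Gamma$, the gain $t\phi_e(\tilde s_e-s_e)$ is at most $dy_e\tilde s_e$. On $\Gamma$, the total gain is at most

$$t\sqrt{|\Gamma|}\,\|\tilde s-s\|\le t\sqrt{3|\Gamma|}\,(\log r)\,\|w-\hat w\|.$$

Maximizing over $\|w-\hat w\|$ and using $t^2r^2q=r^{3/2}$, we obtain $\Delta_\phi\le t\langle\phi,s\rangle+O(r^{3/2}\log^2r)$. These suppositions hold w.o.p., so (C.2) yields

$$\mathrm E\,\Delta_\phi\le t\mu\sum_e\phi_e+O(r^{3/2}\log^2r). \tag{C.3}$$

Moving one observation from a cell $x$ to a cell $x'$ changes $V(\phi)$ and $V(0)$ by $O(\log r)$. Indeed, replace an optimal $w$ by $(1-r^{-3})w+r^{-3}\mathbf 1_{x'}$, and set its entry at $x$ to zero if $x$ has become empty. The result is feasible. Its log likelihood falls by at most $3\log r+2nr^{-3}$, and the linear term changes by $O(1)$. The reverse move gives the other inequality.

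By McDiarmid (1989), a function of $n$ independent variables with differences bounded by $b$ exceeds its mean by more than $h$ with probability at most $\exp\{-2h^2/(nb^2)\}$. Thus $\Delta_\phi\le\mathrm E\,\Delta_\phi+O(\sqrt{nr}\log r)$, except with probability $e^{-2r}$. There are at most $3\cdot4^r$ choices of $\phi$, so with probability tending to one this holds for all of them. By (C.2) and (C.3), each layer then satisfies

$$\|s-\mu\|_\square=O\Big(\frac{r^{3/2}\log^2r}{tr^2}\Big)=O(tq\log^2r)\le\lambda q,$$

because $t=r^{-(1-2\alpha)/4+o(1)}$.

Theorem 3 now gives $s=Af$ with $f\ge0$, and Lemma 1 completes the proof. □
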